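# Efficient Experimentation with Many Arms and Private Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ players who face the same bandit problem, with a safe arm, finitely many risky arms and finitely many states. News arrives at Poisson rates and is never conclusive, and arms do not tie. Actions are public, payoffs are private, talk is cheap, and periods are short. Suppose that every risky arm identifies the state, as it does generically, and that each player starts with a sufficient number of private draws, which does not depend on the period length. Then for every prior, the planner's symmetric optimum is exactly the outcome of a sequential equilibrium with truthful reports. The initial draws are unnecessary if some risky arm has a positive expected payoff at each belief, or if there is only one risky arm. With independent success-or-failure arms and initial draws, the optimum is the outcome of a perfect Bayesian equilibrium. If each of these arms is either good or bad, equilibrium payoffs can approach the first best without initial draws.

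JEL classification: C73, D83.

Keywords: Strategic Experimentation, Multi-Armed Bandit, Cheap Talk, Private Information, Free-Riding.

## 1 Introduction

Several hospitals treat the same condition and can choose among a number of therapies. No single recovery proves that a therapy works. Each hospital sees which therapies the others use, but for their results it must take their word. Each would like the others to try the doubtful therapies while it uses the most promising one, and each can bend its reports to steer them. Can the hospitals nevertheless learn as a single organization would?

Heidhues, Rady and Strack (2012, 2015) give a positive answer when there is one risky arm and one success proves it good. They show that public payoffs essentially confine the players to the single-agent amount of experimentation. Private payoffs and cheap talk support the symmetric social optimum if the prior is optimistic or periods are short. Their arguments rest on conclusive news. A player who announces a success ends all learning, so she has no reason to lie. A deviator can be punished by the belief that she had a success, because the others then act in a way that tells her nothing.

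With inconclusive news, a false claim makes the others experiment for a while, and their later behavior reveals what they found. With several arms, a liar can also choose which arm they test, and a shirker can go on learning from a different arm. We ask whether privacy still solves the free-rider problem in this setting.

Our main result, Theorem 1, allows any finite number of players, states, arms and kinds of news. It assumes that there is a safe arm, that arms do not tie, and that each risky arm identifies the state. If each player starts with $\bar k$ private draws, the symmetric optimum is a sequential equilibrium outcome for all short periods, uniformly in the prior. The number $\bar k$ is independent of the period length, so these draws contain almost no information. They are not needed if some risky arm has a positive expected payoff at each belief, or if there is only one risky arm. The symmetric optimum differs from the first best by a term of the order of the period length. With public payoffs, by contrast, there are problems in which the planner's value is substantial and nobody experiments in any equilibrium.

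The equilibrium follows a simple rule. When a player skips an experiment, the others stop reporting and wait on the safe arm until she has made it up. She therefore obtains their results from an arm only by drawing from it herself. This turns her problem into the planner's, and neither lying nor shirking can beat the planner.

The difficulty is to make the waiting credible. A player who has just received good news wants to act on it, and doing so would give it away. She waits because she expects the debt to be paid at once, and because a continuing partnership is worth more than one period of exploitation. This reasoning fails when players are nearly sure which arm is best. It also fails when the debtor has drawn from another arm and may have become too pessimistic to pay. We show that the debtor's past reports can always be reinterpreted so that waiting is credible, unless she had nothing to gain in the first place. Where no initial draws are needed, little reinterpretation is required, and continuation payoffs remain almost efficient after every history.

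Independent arms do not identify the state, so the classical Bernoulli bandit needs a separate argument. Theorem 2 implements its symmetric optimum in perfect Bayesian equilibrium, given initial draws and short periods. If every arm is either good or bad, equilibrium payoffs approach the first best from any prior without such draws.

The public-payoff benchmark is due to Bolton and Harris (1999), Keller, Rady and Cripps (2005) and Keller and Rady (2010). Hörner, Klein and Rady (2022) characterize its best equilibria for short periods, two states and one risky arm. With pure Poisson news, they find that efficiency fails exactly when a success at the planner's cut-off lifts the belief above the single-agent cut-off. Private payoffs without communication are studied by Rosenberg, Solan and Vieille (2007), Brânzei and Peres (2021) and Renault, Solan and Vieille (2025), all with one risky arm. The last of these papers assumes conclusive news and shows how undisclosed results can encourage experimentation. Barnea, Schlisselberg and Mansour (2026) sustain collaboration with many arms by sharing results only with players who have followed the plan. In their model results are verifiable and actions can be hidden, so neither false results nor leaks through actions arise.

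Several of our ingredients are borrowed. That players with a common objective are willing to share information is basic to team theory (Marschak and Radner 1972). Heidhues, Rady and Strack (2012, footnotes 4 and 11) note its relevance for symmetric experimentation plans, and they suggest giving players a draw before the game starts. Suspending cooperation until a shortfall is made good recalls dynamic contribution games (Marx and Matthews 2000).

Section 2 describes the model and Section 3 the planner's problem. Section 4 compares public and private payoffs. Section 5 treats independent arms, and Section 6 concludes.

## 2 The Model

There are $N\ge2$ players and periods $t=0,1,\dots$ of length $\Delta$. The discount factor is $\delta=e^{-r\Delta}$ with $r>0$. A state $\theta$ is drawn from a finite set $\Theta$ according to a common full-support prior $p_0$. In each period, each player uses one arm from $\bar A=A\cup\{S\}$, where $A$ is a finite set of risky arms.

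The safe arm $S$ pays $m_S=0$ and conveys no information. A *draw* from $a\in A$ has an *outcome*. It is news $y$, from a finite set $Y_a$, with probability $\lambda_a(y|\theta)\Delta$, and it is the null outcome $\varnothing$ otherwise. Draws are independent given $\theta$ and reveal nothing beyond their outcomes. The arm's expected flow payoff is $m_a(\theta)$; for example, news may bring lump sums and the arm may have a running cost. A player who uses the arms $a(0),a(1),\dots$ receives
$$(1-\delta)\,\mathbb E\sum_{t\ge0}\delta^t m_{a(t)}(\theta).$$

Two assumptions hold throughout.

* *News is inconclusive:* all rates $\lambda_a(y|\theta)$ are positive.
* *Arms do not tie:* each state has a unique best arm in $\bar A$.

Arm $a$ *identifies the state* if the vectors $\lambda_a(\cdot|\theta)$ are distinct across states. This holds for generic rates.

Players may have made finitely many *initial draws* before period 0. The arms from which these were taken are commonly known, but their outcomes are private. A player's *record* lists the outcomes of all her draws so far. We write $B(z)$ for the posterior given a collection $z$ of outcomes. The posterior given all records is the *pooled belief*.

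At the start of each period, the players simultaneously send public messages. A message names a record that the sender could have, given the arms she has used, and it need not be true. The players then choose arms simultaneously. Everyone observes these choices, but only her own outcome.

Section 4 uses sequential equilibrium (Kreps and Wilson 1982), extended to the infinite horizon by pointwise limits. Such equilibria exist in discounted games with finitely many types and moves (Fudenberg and Levine 1983). Section 5 uses perfect Bayesian equilibrium in the spirit of Fudenberg and Tirole (1991). There, play is sequentially rational, and beliefs about records are, given $\theta$, commonly held and independent across players. Beliefs about a player's record respond only to her own moves, and they follow Bayes' rule whenever her move has positive probability. Beliefs about $\theta$ are derived from those about records.

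The letter $C$ denotes constants that may change from line to line but depend neither on $\Delta$ nor on the belief. All estimates are for small $\Delta$. Let $\bar m=\max|m_a(\theta)|$, and let $\gamma$ be the smallest positive difference between two of the numbers $m_a(\theta)$, $a\in\bar A$.

## 3 The Planner's Problem

For a function $f$ of the belief, let $T_af$ be its expected value after one draw from $a$, and let $T_Sf=f$. These operators are monotone, commute, and leave linear functions unchanged. If $f$ is convex, then $T_af$ is convex and $T_af\ge f$. The letter $H$ always denotes a product of such operators.

A planner who sees all outcomes and must assign the same arm to all players has the per-capita value
$$V=\max_{a\in\bar A}Q_a,\qquad Q_a=(1-\delta)m_a+\delta T_a^NV .$$
Fix a maximizer $\alpha(p)$ for each belief $p$. The *symmetric optimum* has everyone use $\alpha(p)$ at the pooled belief $p$.

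The function $V$ is a supremum of linear functions with coefficients bounded by $\bar m$. It is therefore convex, and Lipschitz uniformly in $\Delta$. It satisfies $m_a\le V\le F$ for all $a\in\bar A$, where $F(p)=\sum_\theta p(\theta)\max_a m_a(\theta)$. A single player's draw is described by the operator
$$\Gamma_af=(1-\delta)m_a+\delta T_af,$$
and $\Gamma_aV\le Q_a\le V$.

We extend functions of beliefs to nonnegative vectors $w$ by homogeneity of degree one, and we multiply vectors coordinatewise. Put $\bar\lambda_a=\sum_y\lambda_a(y|\cdot)$ and $J_a(w)=\sum_yV(w\lambda_a(y|\cdot))$, with $\bar\lambda_S=J_S=0$. Two pieces of news in one period have probability $O(\Delta^2)$. Hence, for $w$ of mass at most one,
$$T_{a_1}\cdots T_{a_N}V(w)=V\Big(w\big(1-\Delta\textstyle\sum_i\bar\lambda_{a_i}\big)\Big)+\Delta\sum_iJ_{a_i}(w)+O(\Delta^2).\tag{1}$$
Applying (1) to both sides and using the convexity of $V$ gives
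$$T_{a_1}\cdots T_{a_N}V\le\frac1N\sum_iT_{a_i}^NV+C\Delta^2.\tag{2}$$

Let $V^*$ be the *first best*, the per-capita value of a planner who may assign different arms to different players.

**Proposition 1.** $V\le V^*\le V+C\Delta$.

*Proof.* The first inequality is clear. By (2), the unrestricted planner's Bellman operator maps $V$ to a function below $V+C\Delta^2$. Its fixed point is therefore below $V+C\Delta^2/(1-\delta)$. □

Two further consequences of (1) will be useful. First, (2) for the profile $(b,S,\dots,S)$ yields $\Gamma_bV\le\frac1NQ_b+(1-\frac1N)[(1-\delta)m_b+\delta V]+C\Delta^2$. So
$$V-\Gamma_bV\ge\tfrac12(1-\delta)(V-m_b)-C\Delta^2.\tag{3}$$
Second, (1) gives $V(w)\ge\Delta[rm_b(w)+NJ_b(w)]+\delta V(w(1-N\Delta\bar\lambda_b))-C\Delta^2$. Iterating $n$ times, and using $V\ge0$ and the Lipschitz continuity of $J_b$, we obtain
$$V(p)\ge n\Delta\,[rm_b(p)+NJ_b(p)]-Cn^2\Delta^2.\tag{4}$$

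The next two lemmas say when information is worth little and when it is worth much. Let $x_a(p)$ be the probability that $a\in\bar A$ is not the best arm.

**Lemma 1.** *If $H$ has $k$ factors, then $V\le HV\le V+Ck\Delta$. Moreover, there is $\kappa_0\in(0,\frac12)$ such that, for small $\Delta$, the inequality $x_a(p)\le\kappa_0$ implies*
$$m_a(p)-m_b(p)\ge\gamma/2\qquad\text{and}\qquad(1-\delta)m_b(p)+\delta HV(p)<Q_a(p)$$
*for all $b\ne a$ and all $H$ with at most $N$ factors. In particular $\alpha(p)=a$, and $V(p)=0$ if $a=S$.*

*Proof.* Let $\Lambda$ bound all total rates $\bar\lambda_b(\theta)$. Since $V$ is subadditive and $V\le F$,
$$T_bV(p)\le(1-\Lambda\Delta)V(p)+\Delta F(p(\Lambda-\bar\lambda_b))+\Delta F(p\bar\lambda_b)\le V(p)+\Lambda\Delta(F-m_a)(p).$$
The function $F-m_a$ is linear and at most $2\bar mx_a$. Hence $HV\le V+2k\Lambda\bar m\Delta x_a$. Also $m_a-m_b\ge\gamma(1-x_a)-2\bar mx_a$. Choose $\kappa_0$ so that this last expression is at least $\gamma/2$ for $x_a\le\kappa_0$, and so that $2N\Lambda\bar m\kappa_0<r\gamma/4$. Then $(1-\delta)m_b+\delta HV<(1-\delta)m_a+\delta V\le Q_a$. □

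For $a\in A$, let $\pi_a(p)$ be the gain over $m_a(p)$ of an agent who is told the vector $\lambda_a(\cdot|\theta)$ and then picks an arm once and for all. If $a$ identifies the state, then $\pi_a=F-m_a\ge\gamma x_a$.

**Lemma 2.** *For each $\xi>0$ there is $\eta>0$ such that, for small $\Delta$, $\pi_a(p)\ge\xi$ implies $V(p)-m_a(p)\ge\eta$.*

*Proof.* Use $a$ for $n=\lceil\tau/\Delta\rceil$ periods. Estimate its rate vector by the possible value closest to the observed frequencies, and then switch forever to the arm that is best given that value. By Chebyshev's inequality, the estimate is wrong with probability at most $C/\tau$ in each state. So $V(p)\ge m_a(p)+\delta^n(\xi-C/\tau)$. Fix $\tau$ large. □

Call
$$u(p)=\min_{b\in A}\,[V(p)-m_b(p)]$$
the *premium*. The following lemma is what makes waiting credible. Think of $G$ as the value of rejoining the team, and of $W$ as the value of a player who may first experiment alone for as long as she likes. Write $G^+=\max\{G,0\}$.

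**Lemma 3.** *Fix $\eta>0$ and $k\ge1$. There is $n_0$ such that the following holds for small $\Delta$. Let $G=\ell+\beta HV$, where $\ell$ is linear with $|\ell|\le k\Delta$, $\beta\in[1-k\Delta,1]$, and $H$ has at most $k$ factors. Let $W\le V+k\Delta$ at all beliefs. Suppose that*
$$W\le\max\Big\{G,\ 0,\ \max_{b\in A}\Gamma_bW\Big\}\tag{5}$$
*at $q$ and at all beliefs reached from $q$ by at most $n_0$ null outcomes. If $u(q)\ge\eta$, then $\Gamma_bW(q)<G^+(q)$ for all $b\in A$, and hence $W(q)\le G^+(q)$.*

*Proof.* See Appendix. □

Given $G$, let $W_G$ be the bounded function that satisfies (5) with equality everywhere. By Lemma 1 we have $G^+\le V+C\Delta$, and $\Gamma_b(V+C\Delta)\le V+C\Delta$. So $W_G\le V+C\Delta$, and Lemma 3 applies to $W_G$ once $k$ is large enough.

## 4 Strategic Experimentation

### 4.1 Public Payoffs

We first show that public outcomes can destroy the whole surplus. This is a crude form of the inefficiency found by Hörner, Klein and Rady (2022), who discretize time slightly differently.

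Take two states, no initial draws, and one risky arm with one kind of news. Let the rates be $\lambda_1>\lambda_0$ and the payoffs $m(1)>0>m(0)$. With $p$ denoting the probability of state 1, put
$$\varphi(p)=rm(p)+p\lambda_1m(1)+(N-1)(1-p)\lambda_0|m(0)|,$$
$$\psi(p)=rm(p)+N\big[p\lambda_1m(1)-(1-p)\lambda_0|m(0)|\big].$$
When $\lambda_0$ is small, there is an interval of priors with $\varphi<0<\psi$.

**Proposition 2.** *Suppose that $\varphi(p_0)<0<\psi(p_0)$. Then $V(p_0)$ is bounded away from zero as $\Delta\to0$. Yet for small $\Delta$, nobody uses the risky arm in any sequential equilibrium of the game with public outcomes.*

*Proof.* Since $V\ge m$, we have $rm+NJ\ge\psi$. The first claim follows from (4), with $n\Delta$ close to a small constant.

At beliefs with $(1-\delta)m(p)+\delta p\,m(1)<0$, a draw yields a negative payoff, so nobody draws. A null outcome lowers the log odds by a fixed amount. By induction, it thus suffices to consider a belief $p\le p_0$ such that nobody draws again after one or more null outcomes.

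Suppose that $n$ other players draw at $p$. A player who draws gets at most $\Delta[rm(p)+(n+1)p\lambda_1m(1)]+C\Delta^2$. She could instead use $S$, switching to the risky arm forever if there is news in this period. That gives her at least $n\Delta[p\lambda_1m(1)-(1-p)\lambda_0|m(0)|]-C\Delta^2$. The gain from drawing is therefore at most $\Delta\varphi(p)+C\Delta^2$. This is negative, because $\varphi$ is affine and $\varphi(p_0)<0<\varphi(1)$. □

### 4.2 Private Payoffs

**Theorem 1.** *Suppose that every risky arm identifies the state. There are $\bar\Delta>0$ and $\bar k$, independent of the prior, with the following property. Let $\Delta<\bar\Delta$, and let at least one of these conditions hold:*

*(a) every player has made at least $\bar k$ initial draws;*

*(b) $\max_{a\in A}m_a(p)>0$ for every probability distribution $p$ on $\Theta$;*

*(c) there is only one risky arm.*

*Then there is a sequential equilibrium in which, on the path of play, all players report truthfully in every period and follow the symmetric optimum.*

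By Proposition 1, each player's payoff is then within $C\Delta$ of the first best. Condition (b) describes a bandit problem in which players can sit out a period but the planner never wants them to.

We begin by classifying beliefs. Choose $L>1$ such that, for small $\Delta$, the probability of any state changes by a factor between $1/L$ and $L$ when we condition on up to two further outcomes or replace one outcome by another. A *neighbor* of $p$ is a belief obtained from $p$ by conditioning on at most two outcomes. Fix any $\kappa\in(0,\kappa_0/L]$. A belief $p$ is

* *settled at* $a\in A$ if $x_a(p)<\kappa/L^2$;
* *open* if it is not settled at any risky arm;
* *in the band of* $a\in A$ if $\kappa/L^2\le x_a(p)\le\kappa$;
* *hopeless* if $x_S(p)\le\kappa$.

Beliefs in a band are open. Under (b), we call all open beliefs *secure*. Otherwise, the secure beliefs are those in a band.

**Lemma 4.** *The following hold for small $\Delta$.*

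*(i) The premium is bounded below by a constant $\eta>0$ on the neighbors of open beliefs. At the neighbors of secure beliefs, $Q_a>0$ for all $a\in A$. At the neighbors of hopeless beliefs, $V=0$.*

*(ii) If a belief is open (secure, hopeless), then each arm has an outcome after which it is again open (secure, hopeless).*

*(iii) Fix the other players' records, and change player $i$'s record one outcome at a time. If the pooled belief is settled at $a$ at the start but not at the end, it is secure at some step.*

*(iv) There is $\bar k$ such that, whatever the prior and the other records, a player with at least $\bar k$ draws has a possible record under which the pooled belief gives some state probability at least $1-\kappa$.*

*Proof.* See Appendix. □

*Proof of Theorem 1.* We describe the strategies and beliefs, and then check incentives.

**Beliefs.** At each public history there is a *presumption* $\hat z_j$ about each player $j$. It specifies the outcomes of some of her draws. Her other draws are *pending*. A record is *credible* if it agrees with the presumption. The other players believe that $j$'s record is credible and that, given $\theta$, her pending draws have their natural distribution. Initially, nothing is presumed.

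Write $\hat p=B(\hat z)$. Player $i$ with record $z_i$ holds the belief $q=B(z_i,\hat z_{-i})$ about the state.

**Modes.** Each period is in one of four modes, and play starts in the first.

* *Cooperation.* Everyone reports her true record, and the reports become the new presumptions. Everyone is then told to use $\alpha(\hat p)$.
* *Debt$(i,a)$.* Player $i$ is told to use $a$, and everyone else is told to use $S$.
* *Pause.* Everyone is told to use $S$.
* *End.* Everyone is told to use $S$.

In the last three modes, players send uniformly random messages, which are ignored.

**Transitions.** A player *deviates* if she does not use the arm she is told to use. If nobody deviates, the next mode is Cooperation, except that End persists.

If player $i$ alone deviates, her presumption is updated so that it covers all her draws before the current period. To *fill in* means to keep the presumed outcomes and choose the pending ones by Lemma 4(ii). Rank her possible records by the number of outcomes in which they differ from her last report, breaking ties in a fixed way. The rules are as follows.

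1. She was told to use $S$ in Cooperation. Her presumption is unchanged, and the next mode is Cooperation.
2. She was told to use a risky arm $a$.
   - (i) If $\hat p$ is secure, fill in so that it stays secure. The next mode is Debt$(i,a)$.
   - (ii) If $\hat p$ is open but not secure and she used $S$, her presumption is unchanged. The next mode is Debt$(i,a)$.
   - (iii) Otherwise, presume the first record in the ranking that makes $\hat p$ secure or hopeless. The next mode is Debt$(i,a)$ or End, respectively. If there is no such record, she is *forgiven*: her presumption is unchanged and the next mode is Cooperation.
3. She was told to use $S$ in Debt or Pause. Fill in so that $\hat p$ stays open. The next mode is Pause.
4. The mode is End. Fill in so that $\hat p$ stays hopeless. The next mode is End.

If several players deviate at once, each presumption is updated as if that player alone had deviated, and the next mode is Cooperation.

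These rules have the following consequences.

* The belief $\hat p$ is open in Debt and Pause, and it is hopeless in End.
* In those modes, nobody has more than two pending draws. The belief $q$ of a player with a credible record is therefore a neighbor of $\hat p$.
* In Debt$(i,a)$, each player other than $i$ has exactly one pending draw, which is from $a$.
* If $\hat p$ is not secure in Debt$(i,a)$, then only rule 2(ii) has been applied since the last reports. So $i$ has no pending draw, and $Q_a(\hat p)=V(\hat p)\ge0$.

We also need the following fact: *a player is forgiven only if all her possible records make the pooled belief settled at the prescribed arm $a$.* If $\hat p$ is settled, it is settled at $a$ by Lemma 1, and the fact follows from Lemma 4(iii). If $\hat p$ is open, rule 2(iii) applies only when $\hat p$ is not secure and she has used a second risky arm. Then (b) and (c) fail, so (a) holds. By Lemma 4(iv), some record of hers makes the belief hopeless, in a band, or settled. In the last case, Lemma 4(iii) supplies a record that makes it secure. So she is not forgiven.

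**Strategies.** Each player expects the others to report truthfully in Cooperation and to obey. Her own moves never alter the presumptions about them. She thus faces a well-defined discounted decision problem, and we let her choose an optimal move at every information set. She reports truthfully in Cooperation, and obeys, whenever doing so is optimal. We must show that truth is always optimal in Cooperation, and that obedience is optimal at every credible record.

**Step 1: Cooperation and End.** Consider the action stages of Cooperation, Debt$(i,\cdot)$ and End. Player $i$'s own moves never lead out of these modes. We claim that her value there is at most $V(q)$. It suffices to check that no move yields more than $V(q)$ when this bound is used as the continuation value.

* Obeying an instruction to use $a$ in Cooperation or Debt$(i,a)$ yields $Q_a(q)$. Indeed, the next reports reveal $N-1$ draws from $a$, and she has made one herself.
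* Using $b$ under rule 1, under rule 2 without being forgiven, or in End yields $\Gamma_bV(q)\le V(q)$, because she learns nothing from the others.
* Using $b\neq a$ and being forgiven yields $(1-\delta)m_b(q)+\delta T_bT_a^{N-1}V(q)$. Here $q$ is settled at $a$, so this is less than $Q_a(q)$ by Lemma 1.

This proves the claim. At a reporting stage, truth followed by permanent honesty and obedience yields the planner's value at the true pooled belief, whatever the others' records are. This attains the bound. So truth is optimal, and so is obedience after a true report. In End, a credible record has $V(q)=0$ by Lemma 4(i), so $S$ is optimal.

**Step 2: the debtor.** In Debt$(i,a)$, obedience is worth $G(q)=Q_a(q)$ to player $i$, by Step 1. Any other move leaves her in the same mode or leads to End, and it reveals nothing about the others' draws. Her value is therefore at most $W_G(q)$.

If her record is credible, then $u(q)\ge\eta$. Moreover $Q_a(q)\ge0$, by Lemma 4(i) if $\hat p$ is secure and because $q=\hat p$ otherwise. Lemma 3 gives $W_G(q)=Q_a(q)$, so she obeys.

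**Step 3: the waiting players.** Let player $j$ be told to use $S$ in Debt or Pause. Let $H$ represent the others' pending draws, together with the debtor's prescribed draw if there is a debtor. Obedience is worth $G(q)=\delta HV(q)\ge0$.

If she draws instead, the debtor still makes the prescribed draw, and play moves to Pause with the same $H$. Her value is therefore at most $W_G(q)$. At a credible record $u(q)\ge\eta$, so Lemma 3 shows that she obeys.

**Step 4: consistency.** The Appendix constructs trembles that generate these beliefs. No constant in the proof depends on the prior or on the number of initial draws. □

Under (b) or (c), the equilibrium needs neither severe punishments nor drastic changes of belief.

**Corollary 1.** *Under (b) or (c), the equilibrium of Theorem 1 has two further properties.*

*(i) At every information set, a player's continuation payoff is at least her expectation of the first best at the pooled belief, minus $C\Delta$.*

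*(ii) A unilateral deviation in Cooperation leaves the belief in the deviator's report intact, unless the reports make the prescribed arm best with probability above $1-\kappa$. In that case, the revised presumptions still make it best with probability at least $1-\kappa$.*

*Proof.* Rule 2(iii) now applies only at settled beliefs. Along a shortest path from the report to the record that it selects, the belief stays settled until it enters the band of the prescribed arm, where it is secure. This proves (ii) and shows that End is never reached. In the other modes, obeying once and then reporting truthfully yields at least $V(q)-C\Delta$. Lemma 1 and Proposition 1 give (i). □

## 5 Independent Arms

In the classical bandit problem, an arm says nothing about the other arms. Formally, let $\theta=(\theta_a)_{a\in A}$ have independent coordinates, each with finitely many positive values. Arm $a$ has one kind of news, a *success*, which arrives at rate $\theta_a$. We call the null outcome a *failure*. Payoffs are $m_a(\theta)=h_a\theta_a-s_a$ with $h_a>0$. We assume that the possible payoffs of all the arms, including $m_S=0$, are distinct.

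A new difficulty arises here. A risky arm that is almost known can act as a second safe arm, so the premium can be small at open beliefs. We get around this by presuming that a deviator has had successes on the two most promising arms.

**Theorem 2.** *Fix a problem with independent arms, including its prior.*

*(i) There are $\bar k$ and $\bar\Delta>0$ such that, if $\Delta<\bar\Delta$ and each player has made $\bar k$ initial draws from each risky arm, then the symmetric optimum with truthful reports is the outcome of a perfect Bayesian equilibrium.*

*(ii) Suppose that there are no initial draws, and that each risky arm has two possible payoffs, one negative and one positive. For every $\varepsilon>0$ and all small $\Delta$, there is a perfect Bayesian equilibrium in which every player gets at least $V^*(p_0)-\varepsilon$.*

*Proof of (i).* Let arm 1 have the highest possible payoff. If it is the safe arm, then $S$ is dominant and the claim is trivial, so suppose that it is risky. Let arm 2, which may be $S$, have the highest possible payoff $M$ among the other arms. Let $x(p)$ be the probability that $m_1<M$, and let $x'(p)$ be the probability that $m_2<M$. Note that $x_1\le x$. With $L$ and $\kappa$ as before, now call $p$ *secure* if
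$$\frac{\kappa}{2L}\le x(p)\le\kappa\qquad\text{and}\qquad x'(p)\le\kappa .$$

At a neighbor of a secure belief, Lemma 1 gives $m_1-m_b\ge\gamma/2$ for all $b\ne1$. Independence gives $\pi_1\ge x(\gamma-2\bar mx')\ge x\gamma/2$. By Lemma 2, the premium is bounded away from zero at these neighbors. So is $V$, and hence $Q_a>0$ for all $a\in A$.

**The construction.** We use the modes Cooperation, Debt and Pause, with three changes.

First, a report determines only the pending outcomes, and outcomes that are already presumed are kept. A message that contradicts them has probability zero, and we read it only for its pending part.

Second, when player $i$ alone deviates, her earlier draws are presumed anew. On arm 1, she is presumed to have had the largest number of successes for which $x(\hat p)\ge\kappa/(2L)$. On arm 2 all her draws are presumed successes, and on the other arms all are presumed failures. The next mode is Debt$(i,a)$ if she was told to use a risky arm $a$, and Pause otherwise. If even zero successes on arm 1 give $x(\hat p)<\kappa/(2L)$, we presume zero and forgive her.

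Third, after simultaneous deviations, each presumption is updated as if that player alone had deviated. Play then follows any sequential equilibrium of the game whose types are the credible records, and other records best-respond. This does not affect unilateral incentives.

Forgiveness can occur only in Cooperation with arm 1 prescribed, and only when all the deviator's records give $x<\kappa/(2L)$. Note also that a deviation either turns all the deviator's earlier draws from arm 1 into successes or leaves $x(\hat p)<\kappa/2$.

**Claim.** *If $\bar k$ is large, then at every unilateral deviation, presuming only successes for the deviator on arms 1 and 2 gives $x\le\kappa$ and $x'\le\kappa$.*

A success multiplies the odds of any higher rate against any lower rate by at least a constant $\rho>1$. A failure divides these odds by at most $e^{C\Delta}$. For small $\Delta$, one success thus outweighs $N$ failures, with a factor $\sqrt\rho$ to spare. Call a period of Cooperation, together with the Debt and Pause periods that follow it, a *round*. In a completed round, everyone who was not forgiven has made her prescribed draw.

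Consider arm 2, if it is risky. Let $n\ge\bar k$ count one player's initial draws from it plus the completed rounds in which it was prescribed. The deviator has at least $n$ draws from it. The presumption about any other player contains at most $n+1$ failures on it, since her latest deviation turned all her earlier draws into successes. So $x'\le C\rho^{-n/2}\le\kappa$.

The same count applies to arm 1 if no earlier deviation has left $x(\hat p)<\kappa/2$. Otherwise, consider the last deviation that did. Let $n$ be the number of rounds with arm 1 prescribed that have since been begun and completed. In the meantime, no presumed success on arm 1 has been withdrawn, and the deviator has made at least $n$ new draws from it. The presumption about each other player has gained at most $n+2$ failures on it. The $n$ successes outweigh $(N-1)n$ of these failures, and the remaining ones less than double $x$. This proves the claim.

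**Incentives.** By the claim, $\hat p$ is secure in every Debt and Pause period. Steps 1–3 of the proof of Theorem 1 now apply, with two remarks. The bound $V(q)$ of Step 1 also holds in a Pause that the player herself started when everyone was told to use $S$, because nobody else then has a pending draw. And the value of obedience may now fall short of $G$ at records that are not credible. This is harmless, because $W_G$ remains an upper bound and credible records attain $G$. □

*Proof of (ii).* If $V(p_0)<\varepsilon/2$, any sequential equilibrium will do, because each player can guarantee zero. So suppose that $V(p_0)\ge\varepsilon/2$.

We precede the equilibrium of part (i) by a warm-up with $\bar k$ rounds on each risky arm. In each round, everyone is told to use that arm, and messages are ignored. A unilateral deviation leads to Debt or Pause as before, and the round ends after a period in which everyone obeys. Simultaneous deviations are treated as in part (i).

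Prescribed draws remain pending throughout the warm-up. When a player deviates, her earlier unprescribed draws that are still pending receive presumed outcomes. We presume a success if the log likelihood ratio of her presumed outcomes on that arm is negative, and a failure otherwise. This log likelihood ratio then stays in $[-C\Delta,\log L]$. The warm-up therefore adds the equivalent of at most two failures per player to the counts in the claim, and the claim remains valid.

Let $R(c,d)$ be the set of product beliefs at which the log odds that each arm is good differ from their prior values by an amount in $[-c\Delta,d]$. During the warm-up, a player with a credible record has $q\in R(c,d)$ for some constants $c$ and $d$.

On any such set, and for small $\Delta$, both $u$ and $V$ are bounded away from zero. For $u$, this follows from Lemma 2, since each arm is worse than $S$ with probability bounded away from zero. For $V$, it follows from $V(p_0)\ge\varepsilon/2$, Lipschitz continuity, and the fact that $V$ is nondecreasing in each arm's probability of being good. This last fact is proved by value iteration: a higher probability raises the arm's payoff, raises the posterior after any given number of successes, and makes that number stochastically larger.

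At any point of the warm-up, let $G$ be a player's payoff from obeying until the warm-up ends and then receiving the planner's value. This function has the form required by Lemma 3, and it is positive on $R(c,d)$. Let $W$ be her value if she may deviate and, as an upper bound, receives the planner's value when the warm-up ends. Then $W\le V+C\Delta$, because she obtains only boundedly many of the others' draws in the meantime.

We show by backward induction over the rounds that, for all fixed $c,d$ and small $\Delta$, we have $W=G$ on $R(c,d)$. A deviation leaves the player in the same round with the same $G$. From $q\in R(c,d)$, at most $n_0$ null outcomes followed by one further outcome lead to a set $R(c',d')$. By the induction hypothesis for that set, obedience is worth $G$ at all the beliefs at which (5) is required. So (5) holds there, and Lemma 3 gives $W(q)=G(q)$.

Credible records attain $G$, so they obey. Each player receives at least $V(p_0)-C\Delta$, and Proposition 1 completes the proof. □

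## 6 Conclusion

With private payoffs, each player can withhold her results until the others have done their share. We have shown that, with short periods and cheap talk, this restores efficiency in generic many-armed Poisson bandits and in Bernoulli bandits with independent arms, under the conditions of Theorems 1 and 2. Inconclusive news helps in this argument: a player who is never certain retains a reason to wait for the others.

Several limits should be kept in mind. The construction needs an uninformative arm on which to wait, although the planner may never use that arm. It needs positive rates, so it complements the conclusive-news results of Heidhues, Rady and Strack rather than containing them. We do not know whether the initial draws can always be dispensed with in Theorem 1. The beliefs in Theorem 2 are more contrived than those in Corollary 1, and we have not shown them to be consistent in the sense of sequential equilibrium. Finally, both theorems use messages. Whether actions alone can carry the necessary information with many arms remains open.

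## Appendix

### Proof of Lemma 3

By Lemma 1, $|G-V|\le C\Delta$. Hence $0\le G^+-G\le C\Delta$, and $E=(W-G^+)^+$ satisfies $E\le C\Delta$.

Since the operators commute and fix linear functions,
$$G-\Gamma_bG=(1-\delta)[\ell-(1-\beta)m_b]+\beta H(V-\Gamma_bV).$$
The first term is $O(\Delta^2)$. By (3) and $H(V-m_b)\ge V-m_b\ge u$, it follows that
$$G-\Gamma_bG\ge\tfrac12\beta(1-\delta)u-C\Delta^2.\tag{6}$$

Let $c=r\eta/5$. We claim that for small $\Delta$ and all $b\in A$,
$$u(p)\ge\eta/2\quad\Longrightarrow\quad\Gamma_bG^+(p)\le G^+(p)-c\Delta.\tag{7}$$
Let $p'$ be the belief after a null outcome of $b$. There are two cases.

If $G(p')\ge0$, then $G^+$ and $G$ differ only after news, which has probability $O(\Delta)$. So $\Gamma_bG^+(p)\le\Gamma_bG(p)+C\Delta^2$, and (7) follows from (6).

If $G(p')<0$, then $V(p)\le C\Delta$, and hence $m_b(p)\le-\eta/2+C\Delta$. Inequality (4) with $n=\lceil\Delta^{-1/2}\rceil$ gives $rm_b(p)+NJ_b(p)\le C\sqrt\Delta$. Therefore
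$$rm_b+J_b=\tfrac1N(rm_b+NJ_b)+(1-\tfrac1N)rm_b\le-r\eta/4+C\sqrt\Delta$$
at $p$. As $G^+(p')=0$, we have $\Gamma_bG^+(p)\le\Delta[rm_b(p)+J_b(p)]+C\Delta^2$. This proves (7).

Next, $T_bE(p)\le E(p')+C\Delta^2$. Together with (7), this shows that whenever $u(p)\ge\eta/2$,
$$\Gamma_bW(p)-G^+(p)\le E(p')-c\Delta/2.\tag{8}$$

Suppose now that $\Gamma_bW(q)\ge G^+(q)$ for some $b$. By (8), the belief $q_1$ after a null outcome of $b$ has $E(q_1)\ge c\Delta/2$. By (5), some arm $b'$ then has $\Gamma_{b'}W(q_1)\ge G^+(q_1)+E(q_1)$. By (8) again, the belief $q_2$ after a null outcome of $b'$ has $E(q_2)\ge c\Delta$. Continuing, $E(q_n)\ge nc\Delta/2$ for $n\le n_0$, as long as the premium stays above $\eta/2$.

Choose $n_0$, independently of $\Delta$, so that $n_0c\Delta/2$ exceeds the bound on $E$. In $n_0$ null outcomes the belief moves by at most $Cn_0\Delta$, so the premium does stay above $\eta/2$ when $\Delta$ is small. This is a contradiction. □

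### Proof of Lemma 4

(i) A neighbor of an open belief has $x_a\ge\kappa/L^3$ for all $a\in A$, so Lemma 2 bounds its premium from below. At the neighbors of secure beliefs, $V$ is bounded away from zero, by compactness under (b) and by Lemma 1 otherwise. Also $Q_a\ge(1-\delta)m_a+\delta V$, so $Q_a>0$. The statement on hopeless beliefs follows from Lemma 1.

(ii) Each $x_a$ is a martingale, so some outcome weakly lowers it and some outcome weakly raises it. At a hopeless belief, lower $x_S$. In the band of $a$, lower $x_a$ if $x_a\ge\kappa/L$, and raise it otherwise. In both cases the belief stays in the band. An open belief either has $x_a\ge\kappa/L$ for all $a\in A$, in which case any outcome will do, or it lies in a band.

(iii) At the first step at which the belief is not settled at $a$, we have $\kappa/L^2\le x_a<\kappa/L$.

(iv) For each $a\in A$, choose nonnegative integers $n_y$ such that the numbers
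$$v(\theta)=\sum_yn_y\log\lambda_a(y|\theta)$$
are distinct across states. This is possible because $a$ identifies the state, and finitely many hyperplanes cannot cover the nonnegative integer vectors. Let $g>0$ be the smallest gap between these numbers, and let $n=\sum_yn_y$. Choose $D$ with $|\Theta|e^{1-D}\le\kappa$, and an integer $K\ge|\Theta|^2(2D/g+1)$. Take $\bar k$ so large that, among any $\bar k$ draws, some arm $a$ accounts for at least its number $Kn$.

Split $Kn$ of the player's draws from that arm into $K$ blocks of size $n$, and fix all her other outcomes. For $k=0,\dots,K$, consider the record in which each of the first $k$ blocks contains each $y$ exactly $n_y$ times, and the other blocks are null. Up to a term common to all states, the log posterior is $l(\theta)+kv(\theta)+O(\Delta)$. Here $l$ does not depend on $k$, and the error does not depend on $l$.

For each pair of states, the values of $l+kv$ are within $D$ of each other for at most $2D/g+1$ values of $k$. So some $k$ separates all pairs by more than $D$. For small $\Delta$, the leading state then has probability at least $1-|\Theta|e^{1-D}$. □

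### Consistency of the beliefs in Theorem 1

We assign a positive *cost* $c$ to each move that has probability zero at an information set. In the perturbed profile, such a move gets weight $\epsilon^c$, the other moves keep their probabilities as weights, and the weights are normalized. At a given public history, the *total* of a record of player $j$ is the sum of the costs of her observed moves, given that record.

As $\epsilon\to0$, Bayes' rule confines each player's record to those with the lowest total. Given $\theta$, these records have probabilities proportional to their likelihoods, independently across players. Random messages do not affect this, because they are equally likely under all records. It therefore suffices to choose costs so that the records with the lowest total are exactly the credible ones. We do so by induction along histories. The cost of a move will depend only on the mover's record and the preceding public history.

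*Reports.* Give a report rank zero, and give the other records ranks $1,2,\dots$ according to the ranking based on that report. The cost of making the report with a record of rank $k\geq1$ is $kM$, where $M$ exceeds the spread of the current totals. Afterwards, totals are strictly increasing in rank.

*Obedience.* Credible records obey at no cost, so any positive costs for the other records will do.

*Deviations.* Suppose that player $j$ deviates to $b$, and let $z^*$ be the new presumption. Give all records other than $z^*$ that do not choose $b$ one common cost, larger than one plus the spread of the current totals. If $z^*$ does not choose $b$, give it a cost smaller than one and smaller than every positive difference between current totals. Then $z^*$ has the unique lowest total, provided that
$$\text{every other record that chooses }b\text{ currently has a higher total than }z^*.\tag{9}$$

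If $z^*$ was credible before the deviation, (9) holds because credible records obey. The remaining case is rule 2(iii). Let $a$ be the prescribed arm, and consider a record $z$ ranked before $z^*$. No record on a shortest path from the report to $z$ makes the belief secure. We show that $z$ does not choose $b$.

* If the reported belief is settled at $a$, then so is the belief $q$ under $z$, by Lemma 4(iii). Obedience then yields $Q_a(q)=V(q)$, so $z$ obeys.
* If the reported belief is open, then so is $q$, by Lemma 4(iii) applied to the reversed path. In this case $b$ is risky and the player is never forgiven. As in Step 2, choosing $b$ yields at most $\Gamma_bW_G(q)$ with $G=Q_a$. By Lemma 3, this is less than $\max\{Q_a(q),0\}$, which she can guarantee.

Every other record that chooses $b$ is thus ranked after $z^*$. This proves (9) if the deviation immediately follows the report.

Otherwise, the periods since the report have all been deviations to $S$ under rule 2(ii). Each of these leaves every record with the same decision problem as before, and we let it keep the same choice of arm. A record that chooses $b$ has then paid the common cost in each of those periods, while $z^*$ has paid no more. So (9) holds here too. □
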